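\documentclass[doublecol]{epl2}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Principal components of the synchronization error in networks with parameter mismatches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{Principal components of the synchronization error}
\institute{}

\abstract{The extended master stability function gives the total mean square error of a network of nearly identical chaotic units. In this letter, we ask how many independent signals this error contains. We work to first order in the mismatches, with symmetric couplings, a uniformly hyperbolic attractor, and a transverse spectrum in an interval $S$ inside the complex region $\Omega$ of mean square stability. The ring $\Omega\setminus S$ is conformally equivalent to an annulus $1<|z|<R$. We prove that, with $r$ kinds of mismatch, the $k$th principal component carries at most a fraction $R^{-2k/r+o(k)}$ of the error, whatever the size of the network. In the limit of large networks with random mismatches and a positive spectral density on $S$, this rate is exact for almost every form of mismatch in the dynamics and the outputs. For full-state coupling, under explicit conditions on the attractor, it is also exact for errors in the row-sums.}

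\begin{document}

\maketitle

\textbf{Introduction.} The conditions under which a network of chaotic units synchronizes have been studied at length, see the review \cite{Arenas}. Real units are never identical, and their differences leave a residual error. This error limits the accuracy of any device based on synchronization. It is also the only signal from which the couplings could be inferred, since exact synchrony hides them \cite{Chen}.

In nominal conditions, we take the network to obey
\begin{equation}
\dot x_i=F(x_i)-\sum_{j=1}^N L_{ij}H(x_j),\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\mathbb R^n$, $L=-\sigma A$, $\sigma$ is a gain, and the coupling matrix $A$ is symmetric with zero row-sums. We let $e_1\propto 1_N,e_2,\dots,e_N$ be orthonormal eigenvectors of $L$, with eigenvalues $0,\omega_2,\dots,\omega_N$.

An isolated unit has a flow $\phi^t$ and an attractor $\mathcal A$ with natural measure $\mu$. For $\omega\in\mathbb C$, we write $T_\omega(t,s)$ for the fundamental matrix of
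\begin{equation}\label{var}
\dot z=[DF(\phi^ts)-\omega DH(\phi^ts)]z,
\end{equation}
and $\Lambda_\nu(\omega)=\lim_t t^{-1}\int\ln\|T_\omega(t,\cdot)\|\,d\nu$ for its largest Lyapunov exponent under an invariant measure $\nu$. The master stability function \cite{PC} is $\Lambda=\Lambda_\mu$.

\textbf{Problem statement.} Sun, Bollt, and Nishikawa \cite{SBN} extended this formalism to mismatches $\delta m_i$ in a parameter of $F$. Sorrentino and Porfiri \cite{SP} added mismatches $\delta p_i$ in a parameter of $H$ and deviations $\delta a_i$ of the row-sums of $A$, each measured from its mean. To first order, with the average trajectory replaced by a $\mu$-typical trajectory of one unit, the errors $y_i=x_i-\bar x$ satisfy
\begin{equation}\label{lin}
\dot y_i=DF\,y_i-\sum_jL_{ij}DH\,y_j+b\,u_i,
\end{equation}
where $b=[DF_m,\ DH_p,\ H]$ and
\[
u_i=\Bigl[\delta m_i,\ -\sum_jL_{ij}\delta p_j,\ \sigma\delta a_i\Bigr]^T,\qquad \sum_iu_i=0 .
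\]
Here $DF_m$ and $DH_p$ are derivatives with respect to the parameters. We keep only the $r$ columns of $b$ whose mismatches are present. All our results concern Eq.~(\ref{lin}).

Consider the $N\times N$ matrix
\begin{equation}
\Sigma_{ij}=\lim_{\tau\to\infty}\tau^{-1}\int_0^\tau y_i(t)^Ty_j(t)\,dt .
\end{equation}
Its trace is the error measure $E$ computed in \cite{SBN,SP}. Its eigenvalues $E_1\ge E_2\ge\dots$ are the parts of $E$ carried by the principal components. Random mismatches excite all $N-1$ transverse modes, so one might expect $E$ to be spread over a number of components proportional to $N$. We ask how it is actually spread.

For an invariant measure $\nu$ on $\mathcal A$, let $h_\nu$ be its entropy and $\chi_\nu$ the mean sum of the positive Lyapunov exponents of the unit. We define the mean square exponent
\begin{equation}\label{L2}
\Lambda_2(\omega)=\sup_\nu\bigl\{\Lambda_\nu(\omega)-\tfrac12(\chi_\nu-h_\nu)\bigr\}.
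\end{equation}
The supremum may be restricted to ergodic $\nu$, and $2\Lambda_2$ is a subadditive pressure \cite{CFH}. It weighs the growth along $\nu$ against the rate $\chi_\nu-h_\nu$ at which typical orbits stop following $\nu$. Our assumptions are that:

(i) $F$, $H$, and $b$ are $C^\infty$, and the columns of $b$ are linearly independent as functions on $\mathcal A$ (otherwise $r$ can be reduced);

(ii) $\mathcal A$ is a transitive, uniformly hyperbolic attractor with at least one expanding direction, and $\mu$ is its Sinai--Ruelle--Bowen measure;

(iii) $\omega_2,\dots,\omega_N$ lie in an interval $S=[\omega_-,\omega_+]$, $\omega_-<\omega_+$, on which $\Lambda_2<0$.

Let $\Omega$ be the component of $\{\omega\in\mathbb C:\Lambda_2(\omega)<0\}$ that contains $S$. We will see that $\Omega\setminus S$ is conformally equivalent to an annulus $1<|z|<R$. We show that $E_k/E\le R^{-2k/r+o(k)}$, uniformly over networks. We also show that large networks attain this rate under an independence condition on $b$, which holds for almost every choice of $DF_m$ and $DH_p$. Thus, although the spectrum is real, the answer depends on the shape of the stability region in the complex plane.

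\textbf{Extended master stability function.} We call the weak unstable manifolds \emph{leaves}. We write $W(s)$ for the disc of a fixed small radius about $s$ in its leaf, and $J_t(s)$ for the Jacobian of $\phi^t$ along the leaf. The set $B_t(s,\rho)$ consists of the points of $\mathcal A$ whose orbits stay within $\rho$ of that of $s$ during $[0,t]$. The letters $C,c$ denote positive constants that may change from line to line. We use the following standard consequences of (ii) \cite{BR,FH}.

(F1) The leaves are smooth and lie in $\mathcal A$. The derivatives of $\phi^{-t}$ along them, of any fixed order, are bounded uniformly in $t\ge0$. For some $\lambda>0$, orbits on one strong stable (unstable) manifold approach each other as $O(e^{-\lambda|t|})$ in the future (past).

(F2) The measure $\mu$ is ergodic, has full support, and gives no mass to a single leaf. Its conditional measures on local leaves, and on local strong unstable manifolds, have densities bounded above and below.

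(F3) For small $\rho$, $\ln J_t$ varies by $O(1)$ on $B_t(s,\rho)$, and $\mu(B_t(s,\rho))\le C/J_t(s)$.

(F4) The entropy is upper semicontinuous in $\nu$, $\chi_\nu$ is continuous, and $h_\nu\le\chi_\nu$, with equality for $\mu$.

By (F3) and the variational principle, every Lipschitz function $\theta$ satisfies
\begin{equation}\label{press}
\begin{split}
&\limsup_{t\to\infty}\frac1t\ln\int\exp\Bigl(\int_0^t\theta\circ\phi^\tau d\tau\Bigr)d\mu\\
&\qquad\le P(\theta):=\sup_\nu\Bigl\{h_\nu-\chi_\nu+\int\theta\,d\nu\Bigr\}.
\end{split}
\end{equation}

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. For a function $y:\mathcal A\to\mathbb C^n$ that is smooth on almost every leaf, we set
\[
y^{(q)}(s)=\|y\|_{C^q(W(s))},\qquad \|y\|_q=\|y^{(q)}\| .
\]
We denote by $\mathcal D$ the Fr\'echet space of such functions with all these norms finite. For every $\epsilon\in(0,1)$ there is a $q$ such that
\begin{equation}\label{GN}
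\|y\|_1\le C\|y\|^{1-\epsilon}\|y\|_q^{\epsilon}.
\end{equation}
Indeed, the Gagliardo--Nirenberg inequality bounds $y^{(1)}(s)$ by $C\|y\|_{L^2(W(s))}^{1-\epsilon}y^{(q)}(s)^\epsilon$. By (F2), $\int\|y\|_{L^2(W(s))}^2d\mu(s)\le C\|y\|^2$, and H\"older's inequality gives (\ref{GN}).

With $\partial_t$ the derivative along the flow, we introduce
\[
\mathcal L_\omega=\partial_t-DF+\omega DH,
\]
which acts on $\mathcal D$, and the $n\times r$ matrix
\begin{equation}\label{Z}
Z_\omega(s)=\int_0^\infty T_\omega(t,\phi^{-t}s)\,b(\phi^{-t}s)\,dt .
\end{equation}

\emph{Lemma 1. The functions $\Lambda\le\Lambda_2$ are subharmonic on $\mathbb C$. The columns of $Z_\omega$ are holomorphic functions from $\Omega$ to $\mathcal D$, and $\mathcal L_\omega Z_\omega=b$.}

\emph{Proof.} Taking $\nu=\mu$ in (\ref{L2}) gives $\Lambda\le\Lambda_2$. Put $\theta_l=l^{-1}\ln\|T_\omega(l,\cdot)\|$. Both $\int\theta_l\,d\nu$ and $P(2\theta_l)$ are continuous and subharmonic in $\omega$. Along $l=2^j$, the first decreases to $\Lambda_\nu$. On a compact set, the maxima of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit. Hence, by (F4), $P(2\theta_l)$ decreases to $2\Lambda_2$. This proves subharmonicity.

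Next, cut $T_\omega(t,\phi^{-t}s)$ into factors of duration $l$, with a shorter factor at each end. A derivative of order $q$ along the leaf acts on at most $q$ factors. By (F1), its norm is at most $C(1+t)^q$ times the product of the norms of the factors, because these norms are bounded below. Averaging the logarithm of this bound over the position of the cuts gives the bound
\[
C(1+t)^q\exp\int_0^t\theta_l(\phi^{-\tau}s)\,d\tau ,
\]
with $C$ depending on $l$ and $q$. The exponent varies by $O(1)$ on $W(s)$. Given $\omega\in\Omega$, choose $l$ with $P(2\theta_l)<0$. By (\ref{press}), the integrand of (\ref{Z}) then decays exponentially in every norm $\|\cdot\|_q$. The decay is uniform near $\omega$, since $\theta_l$ depends continuously on $\omega$ in the supremum norm. The integrand is entire in $\omega$, so $Z_\omega$ is holomorphic. The equation follows by variation of constants. $\square$

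By the maximum principle, $\Omega$ is simply connected. It omits $0$, since $\Lambda(0)>0$. Therefore there is a conformal map $\Xi$ of $\Omega\setminus S$ onto an annulus $1<|z|<R$ with $R<\infty$, the inner circle corresponding to $S$.

Put $\hat u_k=\sum_ie_k(i)u_i$. Since $\Lambda<0$ on $S$, transients decay, and the errors approach the stationary solution
\begin{equation}\label{stat}
y_i=\sum_{k\ge2}e_k(i)Z_{\omega_k}\hat u_k .
\end{equation}
By the ergodic theorem, $\Sigma$ is the Gram matrix of these functions in $L^2(\mu)$, and $\|Z_\omega\hat u\|$ is the extended master stability function of \cite{SBN,SP}. We regard $Z_\omega$ as an operator from $\mathbb C^r$ to $L^2(\mu)$. The nonzero eigenvalues of $\Sigma$ are then those of
\begin{equation}\label{C}
\mathcal C_\Theta=\int Z_\omega\,d\Theta(\omega)\,Z_\omega^*,
\end{equation}
with $\Theta=\sum_{k\ge2}\hat u_k\hat u_k^T\delta_{\omega_k}$. For any finite, positive semidefinite matrix measure $\Theta$ on $S$, we write $E_k(\Theta)$ and $E(\Theta)$ for the eigenvalues and the trace of (\ref{C}).

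\emph{Lemma 2. For every $R'\in(1,R)$ there is a $C$ such that, for all $\Theta$ and $k$,}
\begin{equation}\label{upper}
\sum_{j>rk}E_j(\Theta)\le C\,R'^{-2k}E(\Theta).
\end{equation}

\emph{Proof.} Let $R'<R''<R$ and $\Omega'=S\cup\{|\Xi|<R''\}$. It is classical \cite{Widom,FM} that there are holomorphic functions $\mathcal B_k$ on $\overline{\Omega'}$, of modulus one on $\partial\Omega'$, with exactly $k$ zeros $z_j$, all simple and in $S$, and with $\max_S|\mathcal B_k|\le CR'^{-k}$. By the residue theorem,
\[
\frac1{2\pi i}\oint_{\partial\Omega'}\frac{\mathcal B_k(\omega)}{\mathcal B_k(z)}\frac{Z_z\,dz}{z-\omega}
=Z_\omega-\sum_{j}\frac{\mathcal B_k(\omega)Z_{z_j}}{\mathcal B_k'(z_j)(\omega-z_j)} .
\]
The left side is $O(R'^{-k})$ on $S$. Let $\Pi$ be the orthogonal projection onto the span of the $rk$ columns of the $Z_{z_j}$. Then $\mathrm{tr}[(I-\Pi)\mathcal C_\Theta]\le CR'^{-2k}\,\mathrm{tr}\,\Theta(S)$, and this trace bounds the left side of (\ref{upper}). Finally, $Z_\omega\xi=0$ implies $b\xi=0$, and hence $\xi=0$. By compactness of $S$, $\mathrm{tr}\,\Theta(S)\le CE(\Theta)$. $\square$

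The waveforms $Z_{z_j}$ do not depend on the network. The same $rk$ of them approximate the errors of every network with spectrum in $S$.

\textbf{Adjoint equation.} Holomorphy alone gives no lower bound on $E_k$. For instance, $b=DH\,F$ gives $Z_\omega=F/\omega$, so that $\Sigma$ has rank one. We obtain a lower bound from the values $\zeta\notin\Omega$ at which $\mathcal L_\zeta Y=b\xi$ cannot be solved, even approximately. We define
\[
\Delta(\zeta)=\inf\bigl\{\|b\xi-\mathcal L_\zeta Y\|_1:\ Y\in\mathcal D,\ \xi\in\mathbb C^r,\ |\xi|=1\bigr\}.
\]
As an infimum of continuous functions, $\Delta$ is upper semicontinuous in $(\zeta,b)$.

For a $\mathbb C^r$-valued measure $\alpha$ on $S$, of total variation $|\alpha|$, put
\[
Z[\alpha]=\int Z_\omega\,d\alpha(\omega),\qquad \hat\alpha(\zeta)=\int\frac{d\alpha(\omega)}{\omega-\zeta}.
\]
We have $\mathcal L_\zeta Z_\omega=b-(\omega-\zeta)DH\,Z_\omega$. Therefore $Y=\int(\omega-\zeta)^{-1}Z_\omega\,d\alpha$ satisfies
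\begin{equation}\label{id}
b\,\hat\alpha(\zeta)-\mathcal L_\zeta Y=DH\,Z[\alpha].
\end{equation}
By (\ref{GN}) and Lemma 1, for every $\epsilon\in(0,1)$,
\begin{equation}\label{key}
\Delta(\zeta)\,|\hat\alpha(\zeta)|\le C_\epsilon\,\|Z[\alpha]\|^{1-\epsilon}|\alpha|^\epsilon .
\end{equation}
So a combination of the modal errors can be small only if its Cauchy transform is small wherever $\Delta>0$.

We look for such points in the set
\[
G=\{\Lambda<0<\Lambda_2\}\cup\{0<\Lambda<\lambda\},
\]
which is disjoint from $\Omega$. We call the columns of $b$ \emph{independent} if $\Delta>0$ Lebesgue almost everywhere on $G\cap V$, for some open set $V\supset\partial\Omega$ in $\mathbb C$. Let $\mathcal N_\zeta$ be the set of functions in $C^\infty(\mathbb R^n,\mathbb C^n)$ that lie in the $\|\cdot\|_1$-closure of $\mathcal L_\zeta\mathcal D$. It is a closed subspace, and $\Delta(\zeta)>0$ exactly when it contains no nontrivial combination of the columns of $b$.

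\emph{Lemma 3. For every $\zeta\in G$, the subspace $\mathcal N_\zeta$ has infinite codimension.}

\emph{Proof.} Along any orbit, a solution of the adjoint equation
\begin{equation}\label{adj}
\dot\psi=-(DF-\zeta DH)^T\psi
\end{equation}
satisfies $\frac{d}{dt}(\psi^TY)=\psi^T\mathcal L_\zeta Y$. We construct functionals that annihilate $\mathcal N_\zeta$, of the form
\begin{equation}\label{ell}
\ell(y)=\int_{-\infty}^\infty\sum_j\psi_j(t)^Ty(\phi^tx_j)\,dt,
\end{equation}
where the sum is finite and $\psi_j$ solves (\ref{adj}) along the orbit of $x_j$.

By Oseledets' theorem, (\ref{adj}) is Lyapunov regular, in both time directions, along almost every orbit of any invariant measure. We use two classical properties of regular systems \cite{Adr}. First, an exponentially decaying change of the coefficients leaves the exponents unchanged. Second, a forcing of order $e^{-\beta t}$ admits a response of order $e^{-\beta't}$, for any $\beta'<\beta$.

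\emph{Case A: $\Lambda(\zeta)<0<\Lambda_2(\zeta)$.} Here we use single orbits with a typical past and a rare, unstable future. By (\ref{L2}), there are an ergodic $\nu$ and $\beta,\epsilon>0$ with
\[
\tfrac12(\chi_\nu-h_\nu)+3\epsilon<\beta<\Lambda_\nu(\zeta).
\]
By the Brin--Katok formula \cite{BK} and the ergodic theorem, for small $\rho$ there is a set $Q^+$ with $\nu(Q^+)>0$ on which, for all $t\ge0$,
\[
\nu(B_t(s,2\rho))\le Ce^{-(h_\nu-\epsilon)t},\quad |\ln J_t(s)-\chi_\nu t|\le\epsilon t+C .
\]
We may assume that $Q^+$ lies in a ball $Q^-$ of $\mathcal A$ whose radius is much smaller than $\rho$. We give $Q^+\times Q^-$ the measure $\nu\times\mu$, which is nonzero by (F2). For $(s^+,s^-)$ in this set, let $x$ be the point where the local strong stable manifold of $s^+$ meets $W(s^-)$.

Fix $s^+$. Then $x$ depends only on the local leaf of $s^-$. Consider the preimage under $\phi^t$ of the leaf disc of radius $c\rho$ about $\phi^tx$. It lies in that local leaf and in $B_t(s^+,\rho)$, and its volume is at least $c/J_t(s^+)$. Each of its points $s$ satisfies $|y(\phi^tx)|\le y^{(0)}(\phi^ts)$. Averaging over $s$ and then over the local leaves, with (F2), gives
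\[
\int_{Q^-}|y(\phi^tx)|\,d\mu(s^-)\le CJ_t(s^+)\int_{B_t(s^+,\rho)}y^{(0)}\circ\phi^t\,d\mu .
\]
Put $f_t(s)=\nu(Q^+\cap B_t(s,\rho))$. Then $f_t\le Ce^{-(h_\nu-\epsilon)t}$, and $\int f_t\,d\mu\le Ce^{-(\chi_\nu-\epsilon)t}$ by (F3). Integrating over $s^+$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{future}
\begin{split}
\iint|y(\phi^tx)|\,d\mu\,d\nu&\le Ce^{(\chi_\nu+\epsilon)t}\|f_t\|\,\|y\|_0\\
&\le Ce^{(\beta-\epsilon)t}\|y\|_0 .
\end{split}
\end{equation}
In the past, we simply have $|y(\phi^{-t}x)|\le y^{(0)}(\phi^{-t}s^-)$.

The orbit of $x$ converges exponentially to that of $s^+$ in the future, and to a time shift of that of $s^-$ in the past. Fix $0<\beta'<-\Lambda(\zeta)$. For almost every pair, (\ref{adj}) therefore has a nonzero solution along $x$ with $\psi(t)=O(e^{-\beta t})$ and $\psi(-t)=O(e^{-\beta't})$ as $t\to\infty$. The absolute integral in (\ref{ell}) is then at most a constant, independent of $y$, times
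\[
I_y=\int_0^\infty\bigl[e^{-\beta t}|y(\phi^tx)|+e^{-\beta't}y^{(0)}(\phi^{-t}s^-)\bigr]dt .
\]
By (\ref{future}), the integral of $I_y$ over $Q^+\times Q^-$ is at most $C\|y\|_1$.

\emph{Case B: $0<\Lambda(\zeta)<\lambda$.} Now typical futures are unstable, and we cancel the growth in the past by combining orbits. Fix $0<\beta<\min\{\Lambda(\zeta),\lambda-\Lambda(\zeta)\}$. Take a $\mu$-typical point $x_0$, and distinct $\mu$-typical points $x_1,\dots,x_{n+1}$ close to it on its strong unstable manifold, as (F2) allows.

Along each $x_j$, $j\ge1$, there is a nonzero solution $\psi_j(t)=O(e^{-\beta t})$. In the past it grows with exponent at most $\Lambda(\zeta)$. There it solves the adjoint equation along $x_0$, up to a forcing with exponent at most $\Lambda(\zeta)-\lambda$. Hence it differs from an exact solution along $x_0$ by $O(e^{-\beta|t|})$. Any $n+1$ exact solutions are linearly dependent. After multiplying the $\psi_j$ by constants, not all zero, we thus have $\sum_j\psi_j(-t)=O(e^{-\beta t})$. By (F1),
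\begin{equation}\label{past}
\Bigl|\sum_j\psi_j(-t)^Ty(\phi^{-t}x_j)\Bigr|\le Ce^{-\beta t}y^{(1)}(\phi^{-t}x_0).
\end{equation}
The integral of the modulus of the sum in (\ref{ell}) is therefore at most a constant times $\sum_{j\ge0}I_y(x_j)$, where now
\[
I_y(x)=\int_{-\infty}^\infty e^{-\beta|t|}y^{(1)}(\phi^tx)\,dt .
\]
Again, $\int I_y\,d\mu\le C\|y\|_1$.

\emph{Vanishing on $\mathcal N_\zeta$.} Let $y\in\mathcal N_\zeta$. Choose $Y_l\in\mathcal D$ such that the residuals $y_l=y-\mathcal L_\zeta Y_l$ have $\|y_l\|_1\le2^{-l}$. Outside a null set of pairs (Case A) or points (Case B), all $I_{Y_l}$ and $I_{y_l}$ are finite and $I_{y_l}\to0$. Then $\sum_j\psi_j^TY_l$ and its time derivative are integrable, so $\ell(\mathcal L_\zeta Y_l)=0$. Hence $\ell(y)=\lim_l\ell(y_l)=0$. We discard these null sets for a countable dense set of $y$. Since each $\ell$ is continuous in the $C^1$ norm, all remaining functionals annihilate $\mathcal N_\zeta$.

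\emph{Linear independence.} The orbits used are dense in the past, and so are not periodic. Infinitely many of the remaining functionals can be built on disjoint families of orbits. In Case A we vary the leaf of $s^-$, using (F2). In Case B we keep $x_0$ and vary the other points, which lie on distinct orbits because the leaf contains no periodic orbit.

In Case B we also require $|x_j-\phi^{-t}x_0|\ge t^{-2}$ for all large $t$. This holds for almost every $x_j$ by the Borel--Cantelli lemma. Indeed, the $\delta$-neighborhood of an orbit segment of unit duration meets the local strong unstable manifold in volume $O(\delta)$.

A nontrivial combination of these functionals again has the form (\ref{ell}), say with $\psi_1\ne0$. We apply it to
\[
y(x)=\delta^{-1}\eta(|x-x_1|/\delta)\,\overline{\psi_1(0)},
\]
where $\eta\ge0$ is a smooth cutoff equal to one near $0$, and let $\delta\to0$. The passage of the first orbit through $x_1$ at $t=0$ contributes a positive limit. All other passages through the support last a time $O(\delta)$, there are $O(1)$ of them per unit time, and their times $|t|$ tend to infinity. Their total contribution tends to zero wherever the $\psi_j$ decay exponentially. This leaves the past in Case B. There, passages occur only for $|t|\ge c\delta^{-1/2}$, and (\ref{past}) bounds their contribution by $C\delta^{-2}\exp(-c\delta^{-1/2})$. Thus the combination is nonzero. $\square$

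We use ``almost every'' for smooth functions in the sense of prevalence \cite{HSY}. Concretely, we add to an arbitrary smooth function a series of all the vector-valued monomials. Its real coefficients are independent and uniform on intervals that shrink fast enough for convergence in $C^\infty$. The property in question must then hold with probability one.

\emph{Lemma 4. If a family of columns, possibly empty, is independent, then it remains independent when almost any smooth column is appended.}

\emph{Proof.} Fix $\zeta\in G$. By Lemma 3, $\mathcal N_\zeta$ and the given columns span a proper closed subspace. Polynomials are dense in $C^\infty$, so some monomial lies outside it. Once the other coefficients are fixed, at most one value of the coefficient of this monomial puts the new column in the subspace. This event has probability zero, and Fubini's theorem in $\zeta$ completes the proof. $\square$

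\textbf{Rate of decay.} We next show that the set $\{\Delta>0\}$ has at least the capacity of the whole boundary of $\Omega$. We use the following facts from potential theory \cite{Ran,ST}.

A set $U$ is \emph{thin} at a point $\zeta_0\notin U$ if $\zeta_0\notin\overline U$, or if some function subharmonic near $\zeta_0$ has a limit superior along $U$ smaller than its value at $\zeta_0$. A domain is not thin at any of its boundary points. An $F_\sigma$ set that is thin at $\zeta_0$ misses arbitrarily small circles centered there.

Let $g$ be the Green function of the complement of $S$ in the Riemann sphere. For a compact set $\Gamma$ of positive area, disjoint from $S$, let $\mathcal I(\Gamma)$ be the least energy $\iint g\,d\varpi\,d\varpi$ of a probability measure $\varpi$ on $\Gamma$. For the minimizer, put
\[
v_\Gamma=\mathcal I(\Gamma)^{-1}\int g(\cdot,\zeta)\,d\varpi(\zeta).
\]
This function is superharmonic, lies in $[0,1]$, equals one almost everywhere on $\Gamma$, and increases with $\Gamma$.

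\emph{Lemma 5. If the columns of $b$ are independent, then the compact sets $\Gamma_l=\{\zeta\notin\Omega:|\zeta|\le l,\ \Delta(\zeta)\ge1/l\}$ have positive area for large $l$, and $\lim_l\mathcal I(\Gamma_l)\le\ln R$.}

\emph{Proof.} Fix $\zeta_0\in\partial\Omega\cap\mathbb C$. We have $\Lambda_2(\zeta_0)\ge0$ by the definition of $\Omega$, and equality holds because $\Omega$ is not thin at $\zeta_0$. Set $\Psi=\Lambda_2$ if $\Lambda(\zeta_0)<0$, and $\Psi=\Lambda$ otherwise. In both cases $\Psi$ is subharmonic, negative on $\Omega$, and zero at $\zeta_0$. By upper semicontinuity of $\Lambda$, the part $U$ of $\{\Psi>0\}$ in a small disc about $\zeta_0$ lies in $G\cap V$.

The $F_\sigma$ set $U$ is not thin at $\zeta_0$. Otherwise $\Psi\le0$ on a small circle, and the maximum principle would give $\Psi\equiv0$ inside it, including at points of $\Omega$.

If a subharmonic function is positive at a point, then it is positive on a set of Lebesgue density one there. This follows from upper semicontinuity and the submean inequality. In particular $U$ has positive area, and so does $\Gamma_l$ for large $l$. The increasing limit $v$ of the $v_{\Gamma_l}$ is superharmonic and equals one almost everywhere on $U$. The density remark, applied to $\Psi$ and $1-v$, shows that $v=1$ everywhere on $U$. As $U$ is not thin, $v(\zeta_0)=1$.

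The minimum principle now gives $v\ge\ln|\Xi|/\ln R$ on $\Omega\setminus S$. A boundary point at infinity can be ignored, since both sides are bounded. Each $v_{\Gamma_l}$ is harmonic in this ring, vanishes on $S$, and has flux $2\pi/\mathcal I(\Gamma_l)$. Its mean over the circle $|\Xi|=\sqrt R$ is therefore $\ln R/(2\mathcal I(\Gamma_l))$. The limit of these means is at least $1/2$. $\square$

\emph{Lemma 6. Suppose that the columns of $b$ are independent, and that $d\Theta\ge w(\omega)I\,d\omega$ with $w>0$ almost everywhere on $S$. Then $\liminf_kE_{rk}(\Theta)^{1/k}\ge R^{-2}$.}

\emph{Proof.} Fix a small $\epsilon>0$ and a set $\Gamma=\Gamma_l$ with $\mathcal I(\Gamma)\le\ln R+\epsilon$. Choose $\zeta_1,\dots,\zeta_k\in\Gamma$ minimizing $\sum_{i\ne j}g(\zeta_i,\zeta_j)$. These points are distinct, and $\zeta_j$ minimizes $\sum_{i\ne j}g(\zeta_i,\cdot)$ on $\Gamma$. Comparing this minimum with the mean under $\varpi$ gives
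\[
\sum_{i\ne j}g(\zeta_i,\zeta_j)\le k\,\mathcal I(\Gamma)\qquad\text{for each }j .
\]
Let $p(z)=\sum_jp_j/(z-\zeta_j)$. The function $\ln|p|-\sum_ig(\cdot,\zeta_i)$ is subharmonic off $S$, so it is at most $\ln\max_S|p|$. Letting $z\to\zeta_j$, we obtain
\begin{equation}\label{res}
|p_j|\le C_\epsilon\,e^{k\mathcal I(\Gamma)}\max_S|p| .
\end{equation}

Take a subinterval of $S$ of length $\epsilon$ on which this maximum is attained. The modulus of the denominator $\prod_j(z-\zeta_j)$ varies there by a factor at most $e^{C\epsilon k}$, where $C$ depends only on the distance from $S$ to $\partial\Omega$. The numerator has degree less than $k$. By the Remez inequality \cite{BE}, its modulus is at least $e^{-C\epsilon k}$ times its maximum on the subinterval, on a subset of length $\epsilon^3$. The integral of $w$ over any set of that length is at least some $c_\epsilon>0$. Writing $\|\cdot\|_w$ for the norm of $L^2(w\,d\omega)$, we conclude from (\ref{res}) that
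\begin{equation}\label{coef}
|p_j|\le C_\epsilon R^ke^{C\epsilon k}\|p\|_w .
\end{equation}

Now consider the $rk$-dimensional space of functions $f(\omega)=\sum_j\xi_j/(\omega-\bar\zeta_j)$ with $\xi_j\in\mathbb C^r$. Let $\|f\|_w=1$ and $d\alpha=fw\,d\omega$, so that $|\alpha|\le C$. We have
\[
1=\|f\|_w^2=\sum_j\xi_j^*\,\hat\alpha(\zeta_j).
\]
By (\ref{coef}), applied to the components of $\bar f$, some $j$ satisfies $|\hat\alpha(\zeta_j)|\ge c_\epsilon R^{-k}e^{-C\epsilon k}$. Since $\Delta(\zeta_j)\ge1/l$, Eq.~(\ref{key}) yields
\[
\|Z[\alpha]\|\ge c_\epsilon\bigl(Re^{C\epsilon}\bigr)^{-k/(1-\epsilon)} .
\]
This bounds from below the $rk$th singular value of the operator $\mathcal K:f\mapsto Z[fw\,d\omega]$. As $\mathcal C_\Theta\ge\mathcal K\mathcal K^*$, the claim follows by letting $k\to\infty$ and then $\epsilon\to0$. $\square$

We can now state the main result.

\emph{Theorem. Assume (i)--(iii).}

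\emph{(a) For every $R'\in(1,R)$, the principal components of Eq.~(\ref{lin}) satisfy $\sum_{j>rk}E_j\le CR'^{-2k}E$. The constant $C$ is independent of $k$, of the network and its size, and of the mismatches.}

\emph{(b) If the columns of $b$ are independent, and $\Theta$ has a density that is positive definite almost everywhere on $S$, then}
\begin{equation}\label{main}
\lim_{k\to\infty}E_k(\Theta)^{1/k}=R^{-2/r}.
\end{equation}

\emph{(c) For any such nominal $F$ and $H$, the columns $DF_m$ and $DH_p$ are independent, separately and together, for almost every choice of these two functions.}

\emph{Proof.} Part (a) is Lemma 2. Part (b) follows from Lemmas 2 and 6, with $w$ the least eigenvalue of the density, since $E_k$ is monotone in $k$. Part (c) is Lemma 4, applied twice. The two functions can be varied without changing the nominal network. $\square$

Part (b) describes large networks. Suppose that their transverse spectra stay in a compact subset of $\Omega$, and that the eigenvalue distributions converge to a density $\varrho$ on $S$ that is positive almost everywhere. Random $d$-regular graphs with $d\ge3$ are an example when $S=\sigma[d-2\sqrt{d-1},d+2\sqrt{d-1}]$ \cite{McKay,Fried}. Let the parameters and row-sums be drawn independently, those of each kind from a fixed law with positive variance $\varsigma_m^2$, $\varsigma_p^2$, or $\varsigma_a^2$ and a finite fourth moment.

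For continuous $f$, the entries of $\int f\,d\Theta$ are quadratic forms in these variables, with matrices of bounded norm. Their variances are thus $O(N)$. Hence $\Theta/N$ converges weakly, in probability, to
\[
d\Theta_\infty=\mathrm{diag}(\varsigma_m^2,\ \omega^2\varsigma_p^2,\ \sigma^2\varsigma_a^2)\,\varrho(\omega)\,d\omega,
\]
restricted to the kinds of mismatch present. Since $Z_\omega$ is continuous, the operators (\ref{C}) converge in norm, and $E_k/N\to E_k(\Theta_\infty)$ for every $k$. In this limit, for independent columns, the number of components needed to capture all but a fraction $\epsilon$ of the error is
\begin{equation}
(1+o(1))\,\frac{r\ln(1/\epsilon)}{2\ln R},\qquad\epsilon\to0 .
\end{equation}

We comment on what the error reveals about the network. Suppose that the columns are independent, the $\omega_k$ are distinct, and every $\hat u_k$, $k\ge2$, is nonzero. Then the stationary errors along a known typical orbit determine both $L$ and $u$. Indeed, let $(L',u')$ also satisfy (\ref{lin}), with $L'1_N=0$. Let $v$ be row $i$ of $L-L'$, and put $\xi=u_i-u_i'$. Subtracting the equations gives $DH\,Z[\alpha]=b\xi$, with $\alpha=\sum_{k\ge2}(v\cdot e_k)\hat u_k\delta_{\omega_k}$. By (\ref{id}), the rational function $\hat\alpha$ equals $\xi$ on a set of positive area. Hence $\alpha=0$ and $\xi=0$, and so $v=0$.

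This determination is exponentially ill conditioned. Let $O$ be any orthogonal matrix that fixes $1_N$ and the first $rk$ principal directions. The network $OLO^T$, whose weights may have either sign, has errors $Oy$ under the mismatches $Ou$. By part (a), these differ from $y$ by at most $4CR'^{-2k}E$ in mean square.

\textbf{Full-state coupling.} We now treat the row-sums, whose column $H$ cannot be varied freely. Let $H(x)=x$, and assume that

(1) the unit has one expanding direction;

(2) the periodic orbits in $\mathcal A$ do not all have the same positive Lyapunov exponent;

(3) at some point $x\in\mathcal A$, the vector $x$ is not tangent to the weak stable manifold.

Then $T_\omega=e^{-\omega t}D\phi^t$ and $\Lambda_\nu(\omega)=\chi_\nu-\mathrm{Re}\,\omega$. Therefore $\Omega$ is the half-plane $\mathrm{Re}\,\omega>\gamma$, with
\[
\gamma=\tfrac12\sup_\nu(h_\nu+\chi_\nu).
\]
We have $\gamma>\chi_\mu$. Otherwise $\mu$ would be the equilibrium state of both the local expansion rate and its negative. That rate would then be cohomologous to a constant \cite{FH}, contrary to (2).

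We claim that the column $H$ is independent, with $V=\{\mathrm{Re}\,\zeta>\chi_\mu\}$. Fix a vertical line in the strip $G\cap V=\{\chi_\mu<\mathrm{Re}\,\zeta<\gamma\}$. Case A of Lemma 3 applies with the same $\nu$, $Q^+$, and $Q^-$ along the whole line. We may take $\psi(t)=e^{\zeta t}\psi_0(t)$, where $\psi_0$ is the adjoint solution for $\zeta=0$ that annihilates the weak stable directions. Thus
\[
\ell(H)=\int_{-\infty}^\infty e^{\zeta t}\,\psi_0(t)^T\phi^tx\,dt .
\]
For almost every pair $(s^+,s^-)$, the integrand decays exponentially at both ends. It is not identically zero, by (3) and the density of the backward orbit. As a function of $\mathrm{Im}\,\zeta$, $\ell(H)$ is then a nonzero analytic Fourier transform, and its zeros are isolated. By Fubini's theorem, for almost every $\zeta$ on the line we have $\ell(H)\ne0$ for almost every pair. The proof of Lemma 3 shows that $H\notin\mathcal N_\zeta$ for these $\zeta$, which proves the claim.

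Equation (\ref{main}) therefore holds with $r=1$ for row-sum errors alone. By Lemma 4, it holds with $r=3$ when almost any mismatches of the dynamics and outputs are added. By reflection in $\partial\Omega$, $\ln R$ is half the logarithmic modulus of the complement of two symmetric intervals, which is classical \cite{BT}. We find
\begin{equation}
\ln R=\frac{\pi K(\kappa)}{K(\sqrt{1-\kappa^2})},\qquad\kappa=\frac{\omega_--\gamma}{\omega_+-\gamma},
\end{equation}
where $K$ is the complete elliptic integral of the first kind, as a function of its modulus. For small $\kappa$, $\ln R\sim\pi^2/(2\ln(4/\kappa))$. The rate thus deteriorates only logarithmically as the spectrum approaches the threshold $\gamma$. For $\kappa=0.1$, we have $R^2\approx14.5$.

\textbf{Conclusions.} The extended master stability function of \cite{SBN,SP} gives the trace of $\Sigma$. The spatial form of individual bursts is studied in \cite{ROH}, and the effect of mismatch on the transverse exponents in \cite{AA,SZM}. That moments of the linear response can diverge inside the stable range is shown in \cite{Zeeb}. For time-invariant linear systems, fast decay of the eigenvalues of Gramians, and its relation to rational approximation, are well known \cite{Penzl,BT}. Our upper bound and the extremal points of Lemma 6 come from the classical theory of widths of analytic functions \cite{Widom,FM}. Testing solvability against decaying adjoint solutions is the method of Melnikov and Palmer \cite{Palmer}.

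In this letter, we have determined the exponential rate of decay of the whole spectrum of $\Sigma$ for hyperbolic chaotic units, under the conditions of the theorem. The new step is the lower bound. Chaotic orbits supply enough adjoint solutions, controlled by the natural measure, to make the entire boundary of $\Omega$ count. This fails for a limit cycle of period $\tau$. There, $\det(I-T_\omega(\tau,s))\,Z_\omega$ is entire, and the proof of Lemma 2 gives decay faster than any exponential.

Our analysis is of first order in the mismatches. It does not describe the nonlinear saturation of bursts, which can occur for spectra inside $\Omega$. It also does not cover attractors that are not uniformly hyperbolic, such as the R\"ossler attractor used in \cite{SP}. For a general output function, we have not proved that the row-sum column is independent. With all three kinds of mismatch and almost every $DF_m$ and $DH_p$, Lemma 2 and Lemma 6 (applied to these two columns) place the limit points of $E_k(\Theta_\infty)^{1/k}$ between $R^{-1}$ and $R^{-2/3}$.

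\end{document}
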